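# The Exact Link between Partial Meet, Kernel, and Infra Contraction: From Horn Logic to All Conjunctive Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth, Meyer, Varzinczak and Wassermann proved that kernel contraction and infra contraction coincide for Horn belief sets, and that both are more general than partial meet contraction. In classical logic all three coincide. We determine how far these two patterns extend. First we give a necessary and sufficient condition, valid in every Tarskian logic, for kernel and infra contraction to have the same outcomes. A logic with conjunction meets it for all belief sets and all non-tautological formulas exactly when it is compact. Our main result then classifies all fragments of propositional logic that are closed under conjunction and under substitution of atoms for atoms. The three constructions coincide over every finite vocabulary for just three kinds of fragment: conjunctions of literals of one sign, thirteen near-classical fragments, and a family of affine fragments. All other fragments follow the Horn pattern. In particular, if truth constants may also be substituted for atoms, full classical logic is the only fragment beyond conjunctions of literals in which every kernel contraction is a partial meet contraction.

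## 1. Introduction

There are two standard ways of removing a sentence from a belief set. *Partial meet* contraction intersects maximal subsets that fail to entail it (Alchourrón, Gärdenfors, & Makinson, 1985). *Kernel* contraction cuts into every minimal subset that entails it (Hansson, 1994). Booth, Meyer, Varzinczak and Wassermann (2011) studied a third construction, *infra* contraction, which admits every belief set lying between full meet contraction and some maxichoice contraction. Their main theorem says that infra and kernel contraction coincide for Horn belief sets. They also showed that partial meet contraction is strictly narrower in Horn logic, whereas in classical logic a *convexity* property makes all three constructions agree.

These results compare two logics, and leave open which features of a logic are responsible for each pattern. In this paper we replace both halves of the comparison by exact characterizations.

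For kernel and infra contraction, we show that the outcomes agree if and only if there are enough kernels and enough remainders, in a sense made precise below. This holds for an arbitrary Tarskian logic. It also covers package and inconsistency-based contraction, which Booth et al. left to be verified. Compactness is sufficient, and in the presence of conjunction we prove it necessary.

The position of partial meet contraction is harder to determine. We settle it for every fragment of propositional logic closed under conjunction and under substitution of atoms for atoms, that is, for every Boolean constraint language, finite or infinite. There are continuum many such fragments (Schölzel, 2014), and the answer is not monotone in expressive power. The three constructions agree for conjunctions of negated atoms. They come apart when we allow homogeneous linear equations with at most three atoms, and agree again when the equations may have any length. They come apart for clauses with at most $k$ literals, however large $k$ is, and agree again for arbitrary clauses.

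Section 2 fixes the terminology. Section 3 treats kernel and infra contraction in Tarskian logics, and Section 4 presents the classification. We discuss related work in Section 5 and conclude in Section 6. All proofs are given in Appendix A.

## 2. Preliminaries

A *logic* is a set $\mathcal L$ of formulas with a Tarskian (inclusive, monotone and idempotent) consequence operator $Cn$. We write $X\models\varphi$ for $\varphi\in Cn(X)$. The logic is *compact* if each consequence of a set follows from a finite subset. It *has conjunction* if for all $\varphi,\psi$ there is a formula $\varphi\wedge\psi$ with $Cn(\{\varphi\wedge\psi\})=Cn(\{\varphi,\psi\})$. A *belief set* is a set $K=Cn(K)$. As in Booth et al. (2011), it need not be consistent.

One definition lets us treat several kinds of contraction together.

**Definition 1 (Targets)** *A* target *is a family $\mathcal U$ of sets of formulas such that $\emptyset\notin\mathcal U$, and $Y\in\mathcal U$ whenever $Cn(Y)$ includes a member of $\mathcal U$.*

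The target collects the sets that a contraction has to avoid. For contraction by a non-tautological formula $\varphi$ it is $\{X\mid X\models\varphi\}$, which we denote simply by $\varphi$. For package contraction by a set $\Phi$ of non-tautologies it is $\{X\mid Cn(X)\cap\Phi\neq\emptyset\}$. For inconsistency-based contraction by a consistent $\varphi$ it is $\{X\mid X\cup\{\varphi\}\models\bot\}$.

**Definition 2 (Outcomes)** *Let $K$ be a belief set and $\mathcal U$ a target. The set $K\bot\mathcal U$ of* remainders *consists of the maximal subsets of $K$ outside $\mathcal U$. The set $K\bot\!\!\!\bot\,\mathcal U$ of* kernels *consists of the minimal subsets of $K$ in $\mathcal U$.*

- *A* partial meet outcome *is the intersection of a non-empty set of remainders.*
- *A* kernel outcome *is a set $Cn(K\setminus\sigma)$, where $\sigma\subseteq\bigcup(K\bot\!\!\!\bot\,\mathcal U)$ meets every kernel.*
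- *An* infra outcome *is a belief set that includes $\bigcap(K\bot\mathcal U)$ and is included in some remainder.*

Remainders are belief sets, so every partial meet outcome is an infra outcome. A partial meet, kernel or infra *contraction* for $K$ returns $K$ on tautologies and selects an outcome of the corresponding kind for each other formula. The selection may depend only on the set of remainders, kernels or infra outcomes, respectively.

We shall refer to the following postulates:

- $K-\varphi=Cn(K-\varphi)$ (Closure)
- $K-\varphi\subseteq K$ (Inclusion)
- If $\not\models\varphi$, then $\varphi\notin K-\varphi$ (Success)
- If $Cn(\{\varphi\})=Cn(\{\psi\})$, then $K-\varphi=K-\psi$ (Extensionality)
- If $\psi\in K\setminus(K-\varphi)$, then some $X\subseteq K$ has $X\not\models\varphi$ and $X\cup\{\psi\}\models\varphi$ (Core-retainment)

*Relevance* is Core-retainment with the added demand that $K-\varphi\subseteq X$.

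## 3. Kernel and Infra Contraction in Tarskian Logics

We begin with the exact scope of the theorem of Booth et al.

**Theorem 1** *In any logic, the kernel outcomes and the infra outcomes for a belief set $K$ and a target $\mathcal U$ coincide if and only if*

- *(L) every subset of $K$ in $\mathcal U$ includes a kernel; and*
- *(U) every subset of $K$ outside $\mathcal U$ is included in a remainder.*

Both conditions follow from compactness. The Horn equivalence and the Horn representation result (Booth et al., 2011, Theorems 8 and 9) are therefore instances of the following.

**Corollary 1** *In a compact logic, kernel and infra outcomes coincide for contraction by a formula, for package contraction and for inconsistency-based contraction. An operator is a kernel contraction if and only if it is an infra contraction, if and only if it satisfies Closure, Inclusion, Success, Extensionality and Core-retainment. Such an operator is a partial meet contraction if and only if it satisfies Relevance.*

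For logics with conjunction, no weaker hypothesis will do.

**Theorem 2** *For a logic with conjunction, the following are equivalent:*

1. *The logic is compact.*
2. *Kernel and infra outcomes coincide for every belief set and every non-tautological formula.*
3. *Every kernel contraction satisfies Success.*

Conjunction cannot be omitted from this statement.

**Example 1** *Let $\mathcal L=\{q,p_1,p_2,\dots\}$, where the only non-trivial inference is that all the $p_i$ together entail $q$. This logic is not compact, yet (L) and (U) hold for every belief set and formula. Once conjunction is added, $\{p_1,\ p_1\wedge p_2,\ \dots\}$ entails $q$ but includes no kernel.*

## 4. Partial Meet Contraction in Propositional Fragments

We now ask when the third construction agrees with the other two.

**Definition 3 (Fragments)** *A* fragment *is a set $\mathcal F$ of propositional formulas, over an infinite supply of atoms, that contains $\top$ and is closed under conjunction and under substitution of atoms for atoms. For a finite non-empty set $V$ of atoms, $\mathcal F(V)$ is the logic formed by the formulas of $\mathcal F$ over $V$, under classical entailment.*

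Substitutions may identify atoms. We assume neither that $\mathcal F$ is finitely generated nor that it is closed under forgetting atoms. Each $\mathcal F(V)$ is compact, so its kernel and infra contractions coincide.

**Definition 4 (Convexity)** *A fragment $\mathcal F$ is* convex *if partial meet, kernel and infra contraction coincide for every belief set of every $\mathcal F(V)$. It is* weakly convex *if they coincide for every satisfiable such belief set.*

**Example 2** *In Horn logic over $\{p,q\}$, contract $Cn(\{p,q\})$ by $(p\to q)\wedge(q\to p)$. The remainders are $Cn(\{p\})$ and $Cn(\{q\})$, and their intersection is $Cn(\emptyset)$. Hence $Cn(\{q\to p\})$ is an infra outcome but not a partial meet outcome.*

To describe the convex fragments, let $\mathbf 0$ and $\mathbf 1$ be the two *constant* valuations, which make all atoms false and all atoms true. The *trace* of a formula is the set of constant valuations satisfying it. We write $C(\mathcal F)$ for the set of constant valuations that satisfy every satisfiable formula of $\mathcal F$.

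A formula is *contingent* if it is satisfiable and not a tautology. It is *symmetric* if its set of models is closed under flipping the values of all atoms. A set of valuations is *affine* if it is the solution set of a system of linear equations modulo 2, and a fragment is affine if all its formulas have affine sets of models. In the next three definitions, formulas are taken up to logical equivalence.

**Definition 5 (Literal Fragments)** *A fragment is* literal *if its satisfiable formulas are exactly the conjunctions of atoms, or exactly the conjunctions of negated atoms. The empty conjunction is allowed.*

**Definition 6 (Near-classical Fragments)** *A fragment is* near-classical *if there is a family $\mathcal E$ of subsets of $\{\mathbf 0,\mathbf 1\}$, closed under intersection and with one, two or four members, such that either*

- *its contingent formulas are exactly the contingent formulas with trace in $\mathcal E$; or*
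- *$\mathcal E\subseteq\{\emptyset,\{\mathbf 0,\mathbf 1\}\}$, and its contingent formulas are exactly the symmetric contingent formulas with trace in $\mathcal E$.*

There are ten choices of the first kind and three of the second. This gives thirteen near-classical fragments, if we disregard the presence or absence of an unsatisfiable formula. The family with four members yields classical logic.

**Definition 7 (Hereditarily Affine Fragments)** *An affine fragment $\mathcal F$ is* hereditarily affine *if $C(\mathcal F)\neq\emptyset$, and $\mathcal F$ contains every formula whose models form an affine set including $C(\mathcal F)$ and which entails a contingent formula of $\mathcal F$.*

**Example 3** *The systems of homogeneous linear equations form a hereditarily affine fragment. For each odd $m$, so does $\top$ together with those homogeneous systems that entail an equation with an odd number of atoms, at most $m$. There are thus infinitely many such fragments. A fragment without contingent formulas, which we call* trivial*, also qualifies.*

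We can now state the main result.

**Theorem 3 (Classification)** *A fragment $\mathcal F$ is convex if and only if it is literal, near-classical or hereditarily affine. In every other fragment, kernel and infra contraction coincide and are strictly more general than partial meet contraction. The difference occurs already for a satisfiable belief set, except possibly when $\mathcal F$ is affine and $C(\mathcal F)=\emptyset$.*

The exception is needed: the fragment of all linear systems, homogeneous or not, is weakly convex but not convex (see Lemma A.9). The Horn, definite Horn, dual Horn, Krom and monotone fragments all fail to be weakly convex.

By Corollary 1, the theorem also lists exactly the fragments in which Core-retainment implies Relevance, given the other four postulates. Under either of two common assumptions the list becomes very short.

**Corollary 2** *A non-trivial fragment generated by finitely many formulas is convex if and only if it is literal.*

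**Corollary 3** *A non-trivial fragment closed under substitution of $\top$ and $\bot$ for atoms is convex if and only if it is literal or expresses every Boolean function.*

## 5. Related Work

The closest work is that of Booth et al. (2011), who treat the classical and Horn cases of Theorem 3. The agreement of kernel and partial meet contraction for classical belief sets is due to Hansson (1994), following his analysis of Core-retainment (Hansson, 1991).

The sufficiency half of Theorem 1 is essentially the argument of Booth et al. with its hypotheses isolated. It rests on the duality between incisions and remainders studied by Falappa, Fermé and Kern-Isberner (2006). Corollary 1 likewise uses familiar arguments. Hansson and Wassermann (2002) showed that compactness and monotonicity suffice for the representation theorems for bases, and Fermé, Saez and Sanz (2003) developed kernel contraction by sets of sentences. Ribeiro, Wassermann, Flouris and Antoniou (2013) studied Relevance, Recovery and partial meet contraction in general monotonic logics. Our contributions are the necessity statements in Theorems 1 and 2 and, above all, Theorem 3. We know of no earlier classification of this kind.

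Other work has developed different constructions for Horn logic (Zhuang & Pagnucco, 2011; Delgrande & Wassermann, 2013), for first-order fragments (Zhuang, Wang, Wang, & Delgrande, 2019), and for non-compact logics (Ribeiro, Nayak, & Wassermann, 2018). Creignou, Ktari and Papini (2018) refine belief change operators so that their results stay within a propositional fragment. Ribeiro (2024) gives semantic characterizations of partial meet and smooth kernel contraction for bases.

Our proof borrows its algebraic tools from the theory of constraint satisfaction: polymorphisms (Geiger, 1968) and the lattice of Post (1941). Treating the polymorphisms of a fixed arity as a definable relation is also the idea behind weak bases (Schnoor & Schnoor, 2008; Lagerkvist, 2014). Polymorphisms alone do not decide convexity, however, since 3-CNF and classical logic have the same ones.

## 6. Concluding Remarks

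We have shown that, for logics with conjunction, the agreement between kernel and infra outcomes is equivalent to compactness. We have also determined all conjunctive propositional fragments in which partial meet contraction agrees with both. The behaviour first observed in Horn logic turns out to be shared by every fragment outside three explicit families.

Our results concern basic contraction, and we have not treated the supplementary AGM postulates. Nor have we classified weak convexity for affine fragments with $C(\mathcal F)=\emptyset$, although Theorem 3 shows that none of them is convex. Constraint languages over larger domains are a natural next case.

## Appendix A. Proofs of Main Theorems

### A.1 Tarskian Logics

**Theorem 1** *Kernel and infra outcomes for $K$ and $\mathcal U$ coincide if and only if (L) and (U) hold.*

**Proof:**
Suppose that the outcomes coincide, and let $X\subseteq K$ include no kernel. Then $\sigma=\bigcup(K\bot\!\!\!\bot\,\mathcal U)\setminus X$ meets every kernel. The kernel outcome $Cn(K\setminus\sigma)$ includes $X$ and is an infra outcome. So $X$ is included in a remainder, and in particular $X\notin\mathcal U$. This proves (L). It also proves (U), since a set outside $\mathcal U$ includes no kernel.

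Conversely, assume (L) and (U). Applying (U) to $\emptyset$ shows that remainders exist. If $\psi$ belongs to a kernel $Y$, then $Y\setminus\{\psi\}$ extends to a remainder, which must omit $\psi$. If a remainder $M$ omits $\psi\in K$, then $M\cup\{\psi\}$ includes a kernel, which must contain $\psi$. Hence
$$K\setminus\bigcup(K\bot\!\!\!\bot\,\mathcal U)=\bigcap(K\bot\mathcal U).$$
Let $Cn(K\setminus\sigma)$ be a kernel outcome. The set $K\setminus\sigma$ includes $\bigcap(K\bot\mathcal U)$ and includes no kernel. By (L) and (U) it lies in a remainder, and so does its closure, which is therefore an infra outcome. If $T$ is an infra outcome, then $\sigma=K\setminus T$ is included in $\bigcup(K\bot\!\!\!\bot\,\mathcal U)$ and meets every kernel. So $T=Cn(K\setminus\sigma)$ is a kernel outcome. [QED]

**Proof of Corollary 1:**
For each of the three kinds of target, compactness implies that every member of $\mathcal U$ has a finite subset in $\mathcal U$. This gives (L), and Zorn's lemma gives (U).

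If $\varphi$ is a tautology or $\varphi\notin K$, both the constructions and the postulates force $K-\varphi=K$. For the other formulas, each of the sets of kernels, remainders and infra outcomes determines which subsets of $K$ entail $\varphi$. It thus determines $\varphi\in K$ up to equivalence. So the restriction on selections amounts to Extensionality for all three constructions.

By (U), Core-retainment says that each discarded formula is omitted by some remainder. Together with Closure, Inclusion and Success, it says that $K-\varphi$ is an infra outcome. Relevance says in addition that the remainder can be chosen to include $K-\varphi$. This means that $K-\varphi$ is the intersection of the remainders including it. [QED]

**Theorem 2** *For a logic with conjunction, (1) compactness, (2) agreement of kernel and infra outcomes for all belief sets and non-tautological formulas, and (3) Success for all kernel contractions are equivalent.*

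**Proof:**
Corollary 1 shows that (1) implies (2). Infra outcomes omit $\varphi$, so (2) implies (3).

Assume (3), take $K=\mathcal L$, and let $\varphi$ be non-tautological. As in the proof of Theorem 1, a set including no kernel is included in a kernel outcome. So every set entailing $\varphi$ includes a kernel, and it suffices to show that kernels are finite.

Suppose that a kernel $Y$ contains distinct formulas $\alpha_1,\alpha_2,\dots$. Put $Y_0=Y\setminus\{\alpha_1,\alpha_2,\dots\}$ and $\beta_n=\alpha_1\wedge\dots\wedge\alpha_n$. Then $Y_0\cup\{\beta_1,\beta_2,\dots\}$ entails $\varphi$, so it includes a kernel. By minimality, that kernel contains at most one of the formulas $\beta_n$. Hence $Y_0\cup\{\alpha_1,\dots,\alpha_n\}\models\varphi$ for some $n$, contradicting the minimality of $Y$. [QED]

### A.2 Models and Polymorphisms

Fix a fragment $\mathcal F$ and write $C=C(\mathcal F)$. A subset of $2^V=\{0,1\}^V$ is *definable* if it is the set of models of a formula of $\mathcal F(V)$. It is *proper* if it differs from $2^V$. Let $cl(X)$ be the least definable set including $X$. A definable set $R$ *covers* a definable set $K\subsetneq R$ if no definable set lies strictly between them.

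By substitution, if $S\subseteq 2^V$ is definable and $\pi:V\to W$, then the *pullback* $\{v\in 2^W\mid v\circ\pi\in S\}$ is definable. Consequently,
$$v\in cl(X)\quad\text{implies}\quad v\circ\pi\in cl(\{x\circ\pi\mid x\in X\}).\tag{1}$$
Definability is unaffected by adding or dropping atoms on which a set does not depend.

Belief sets correspond to definable sets, with inclusion reversed. From now on $K$ denotes the models of the belief set and $A$ those of the contracted formula. Only the case $K\subseteq A\neq 2^V$ needs attention.

Remainders correspond to *exits*, the minimal definable sets that include $K$ and are not included in $A$. Full meet corresponds to the closure $F=F(K,A)$ of the union of all exits. So all infra outcomes are partial meet outcomes exactly when every definable $T$ with $K\subseteq T\subseteq F$ and $T\not\subseteq A$ is the closure of a union of exits. In that case we call the pair $(K,A)$ *convex*.

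**Lemma A.1** *Let $(K,A)$ be convex. Let $B$ be definable with $K\subsetneq B\subseteq A\cap F$, and let $R\not\subseteq A$ cover $K$. Then some definable $Q$ satisfies $K\subseteq Q\subseteq cl(B\cup R)$, $Q\not\subseteq A$ and $R\not\subseteq Q$. In particular, $B\cup R$ is not definable.*

**Proof:**
The set $R$ is an exit, and $B\cap R=K$. Hence $T=cl(B\cup R)$ lies in $F$ and strictly includes $R$. By convexity, $T$ includes an exit $Q\neq R$, and distinct exits are incomparable. If $T=B\cup R$, then $Q$ contains a point of $R\setminus A$. So $Q\cap R$ strictly includes $K$ and must equal $R$, a contradiction. [QED]

A *polymorphism* is a Boolean function under whose atomwise application every definable set is closed. The polymorphisms form a clone $Pol$, with $n$-ary part $Pol_n$. Its constant functions correspond to the members of $C$. The fragment is affine exactly when $Pol$ contains $x+y+z$, with addition modulo 2.

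Taking $\{0,1\}^n$ as a set of atoms, we regard $n$-ary functions as valuations. If $x_1,\dots,x_n$ are the projections, then
$$Pol_n=cl(\{x_1,\dots,x_n\}).$$
Indeed, a polymorphism $f=f(x_1,\dots,x_n)$ lies in this closure. Conversely, let $f$ lie in the closure and let $s_1,\dots,s_n$ belong to a definable set $S$. Applying (1) to $\pi(p)=(s_1(p),\dots,s_n(p))$ gives $f(s_1,\dots,s_n)\in S$. So $Pol_n$ is definable, and (1) yields:

**(P)** If $v\in cl(X)$, $\pi:\{0,1\}^n\to V$, and $x\circ\pi\in Pol$ for all $x\in X$, then $v\circ\pi\in Pol$.

We use the following consequence of Post's classification, which can be read from the table of clones given by Böhler, Creignou, Reith and Vollmer (2003). A function is *essentially unary* if it is a constant, a projection or a negated projection.

**Lemma A.2 (Post, 1941)** *Up to interchanging 0 and 1, every Boolean clone satisfies one of the following:*

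- *(a) it consists of monotone functions and contains $\wedge$;*
- *(b) it is the clone of monotone self-dual functions, generated by majority;*
- *(c) it contains $h(x,y,z)=x\wedge(y\vee\neg z)$ and preserves $\{00,01,10\}$;*
- *(d) it consists of essentially unary functions;*
- *(e) it contains $x+y+z$.*

Interchanging 0 and 1 preserves convexity, weak convexity and each of the three families in Theorem 3. So we need only consider the cases as listed.

### A.3 Cases (a), (b) and (c)

**Lemma A.3** *In cases (a) and (b), $\mathcal F$ is not weakly convex.*

**Proof:**
Work over the atoms $\{0,1\}^3$. We find distinct non-constant $k,u,w,w'$ with $u\in cl(\{k,w,w'\})$ such that
$$C\cup\{k,w\},\quad C\cup\{k,u,w\},\quad C\cup\{k,w'\},\quad C\cup\{k,u,w'\}$$
are definable. By intersection, so are $K=C\cup\{k\}$ and $A=B=C\cup\{k,u\}$. The exits $R=K\cup\{w\}$ and $K\cup\{w'\}$ give $B\subseteq F$. As $B\cup R$ is definable, Lemma A.1 shows that $(K,A)$ is not convex. By symmetry it will suffice to check the two sets involving $w$.

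In case (a), take $k=x_1\wedge x_2\wedge x_3$, $u=x_1\wedge x_2$, $w=x_1$ and $w'=x_2$. Let $v\in cl(\{k,u,w\})\subseteq Pol_3$. The functions $k,u,w$ are constant on each of the classes
$$\{000,001,010,011\},\quad\{100,101\},\quad\{110\},\quad\{111\}.$$
By (P), $v\circ\pi$ is monotone whenever $\pi$ maps each class into itself. Each class with several elements contains a comparable pair. If $v$ took both values on such a class, a suitable $\pi$ would violate monotonicity on that pair. So $v$ is constant on each class.

Monotonicity along $000<100<110<111$ now gives $v\in\{\mathbf 0,k,u,w,\mathbf 1\}$. A constant $v$ is a polymorphism and so lies in $C$. Hence $cl(\{k,u,w\})=C\cup\{k,u,w\}$. Next let $\pi$ send $100$ to $110$ and fix the other atoms. It leaves $k$ and $w$ unchanged, while $u\circ\pi$ is not monotone. So $cl(\{k,w\})=C\cup\{k,w\}$.

In case (b), take $k=x_1$, $w=x_2$, $w'=x_3$, and let $u$ be their majority. Here $C=\emptyset$ and $Pol_3=\{k,u,w,w'\}$. Changing a self-dual function at exactly one argument destroys self-duality. The map sending $110$ to $111$ and fixing the rest leaves $k,u,w$ unchanged and changes $w'$ at one argument. So $\{k,u,w\}$ is definable by (P). The map sending $100$ to $101$ leaves $k,w$ unchanged and changes $u$ at one argument. So $\{k,w\}$ is definable. [QED]

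**Lemma A.4** *In case (c), $\mathcal F$ is not weakly convex.*

**Proof:**
The clone contains $x\wedge y=h(x,y,x)$. It contains none of $\neg$, $1$, $\vee$ and $+$, since these do not preserve $\{00,01,10\}$. View $Pol_1$ as a definable set over atoms $a,t$, which stand for the arguments $0,1$. If $0\notin Pol$, it is defined by $\gamma=\neg a\wedge t$. If $0\in Pol$, it is defined by $\gamma=\neg a$, and we then let $t$ be another name for $a$. In both cases $\gamma\wedge\neg x$ is definable, by renaming $a$.

So is $\gamma\wedge\neg(x\wedge y)$. To see this, let $\pi$ send $00,10,01,11$ to $a,x,y,t$, and compose with $\pi$ the four models of $\gamma$ having $xy=00,10,01,11$. If $0\notin Pol$ we obtain $x_1\wedge x_2$, $x_1$, $x_2$ and $x_1\vee x_2$. If $0\in Pol$ we obtain $0$, $x_1\wedge\neg x_2$, $\neg x_1\wedge x_2$ and $x_1+x_2$. In each list the first three functions are polymorphisms and the last is not, so (P) applies.

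Now add three atoms $x,y,z$ to those of $\gamma$, and describe models of $\gamma$ by their values on $xyz$. By the above, $K=\{000\}$ is definable, as is its union with any set of unit vectors. So is $D=\{000,100,010,110\}$. Put $B=\{000,100\}$ and $R=\{000,001\}$. As $B\cup R$ is definable, by Lemma A.1 it suffices to find a definable $A$ with $B\subseteq A\cap F(K,A)$ and $R\not\subseteq A$.

If $\{000,110\}$ is definable, take $A=B$. Then $F$ contains $110$ and $010$, and hence $h(110,000,010)=100$. Otherwise $cl(\{000,110\})=D$, by the symmetry between $x$ and $y$. Take $A=\{000,100,010\}$. Then $D$ is an exit and includes $B$. [QED]

### A.4 Case (d)

Let $N_V$ be the set of non-constant valuations of $V$. The *orbit* $O(v)$ consists of $v$ and its complement if $\neg\in Pol$, and of $v$ alone otherwise. A subset of $N_V$ is *invariant* if it is a union of orbits. The non-constant part of a definable set is invariant.

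**Lemma A.5** *In case (d), if $\mathcal F$ is weakly convex, then $Y\cup C$ is definable for every $V$ and every invariant $Y\subseteq N_V$.*

**Proof:**
Call valuations $v_1,\dots,v_n$ of $V$ *independent* if the map $p\mapsto(v_1(p),\dots,v_n(p))$ is onto $\{0,1\}^n$. For independent valuations with $n\geq2$,
$$cl(\{v_1,\dots,v_n\})=C\cup O(v_1)\cup\dots\cup O(v_n).\tag{2}$$
Indeed, let $v$ be in the closure. By (P), $v\circ s\in Pol_n$ for each right inverse $s$ of that map. If $v$ were not constant on some fibre, two choices of $s$ would give polymorphisms differing at exactly one argument. But distinct essentially unary functions differ on at least $2^{n-1}\geq 2$ arguments. So $v=f(v_1,\dots,v_n)$ for some $f\in Pol_n$, which proves (2).

We first show that
$$u\notin cl(N_W\setminus O(u))\quad\text{for all }W\text{ and }u\in N_W.\tag{3}$$
Put $V=W\times\{0,1\}^2$. Define $k(p,i,j)=i$, $w(p,i,j)=j$, and $\hat v(p,i,j)=v(p)$ for $v\in2^W$. For $v\in N_W$, the valuations $k,w,\hat v$ are independent. By (2) and intersection, $K=C\cup O(k)$ is definable. It is covered by $R=K\cup O(w)$ and by each $K\cup O(\hat v)$ with $v\in N_W$.

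Take $A=B=K\cup O(\hat u)$. By (2), $B\cup R$ is definable, so Lemma A.1 gives $\hat u\notin F$. On the other hand, $F$ contains $\hat v$ for every $v\in N_W\setminus O(u)$. The pullback $\{v\mid\hat v\in F\}$ proves (3). Thus closing an invariant set can add only constant valuations.

Let $D_W$ be the set of constants in $cl(N_W)$. Applying (1) to surjections shows that $D_W$ can only grow with $|W|$. Choose $W$ with $|W|\geq3$ for which $D=D_W$ is greatest, and put $V=W\times W$. For $i=1,2$, let $X_i$ consist of the non-constant valuations of $V$ that depend only on the $i$th coordinate. These two sets are invariant and disjoint, and $D\subseteq cl(X_i)$ by (1). For every invariant $Y\subseteq N_V$ we therefore have
$$cl(Y\cup X_i)=Y\cup X_i\cup D.$$
Intersecting over $i=1,2$ shows that $Y\cup D$ is definable.

Suppose that $D\neq C$, and pick $k\in X_2$. Each pair $k,x$ with $x\in X_1$ is independent. By (2) and intersection, $K=C\cup O(k)$ is definable and is covered by each $K\cup O(x)$. Let $R$ be one of these covers, and let $A=B=K\cup D$. Then $F\supseteq cl(X_1)\supseteq D$, while $B\cup R$ is definable. This contradicts Lemma A.1.

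Hence $D=C$. So over any set of atoms, $cl(Y)=Y\cup C$ for every non-empty invariant $Y$. The set $C$ itself is obtained by intersection over a large set of atoms, followed by pullback along a surjection. [QED]

**Lemma A.6** *In case (d), if $\mathcal F$ is weakly convex, then it is near-classical.*

**Proof:**
Let $\mathcal E$ be the family of traces of contingent formulas of $\mathcal F$. By Lemma A.5 its least member is $C$. We show by induction on $E\in\mathcal E$ that $Y\cup E$ is definable for every invariant $Y$. The case $E=C$ is Lemma A.5. Otherwise, let $E'$ be maximal among the members of $\mathcal E$ strictly included in $E$. We claim that
$$u\notin cl\bigl(E\cup(N_W\setminus O(u))\bigr)\quad\text{for all }W\text{ and }u\in N_W.\tag{4}$$

Take a proper definable $S_0\subseteq 2^{W_0}$ with trace $E$, and a valuation $u_0\notin S_0$. Let $V$ and $\hat v$ be as in the proof of (3). Since $u$ takes both values, there is a map $\pi:W_0\to W\times\{(0,0)\}$ with $\hat u\circ\pi=u_0$. The pullback $S\subseteq2^V$ of $S_0$ has trace $E\neq\emptyset$ and omits $\hat u$. There are at least six atoms on which $S$ does not depend. So it contains a non-constant valuation and omits some non-constant $w\notin O(\hat u)$.

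By induction, $K=(S\cap N_V)\cup E'$ is definable, as is its union with any invariant set. By the choice of $E'$, $S$ covers $K$. Lemma A.1, applied to $A=B=K\cup O(\hat u)$ and $R=K\cup O(w)$, gives $\hat u\notin F$. But $F$ includes the exit $S$, and hence $E$. It also includes $N_V\setminus O(\hat u)$. The pullback $\{v\mid\hat v\in F\}$ proves (4).

Let $\mathcal F_E$ consist of the formulas of $\mathcal F$ whose trace includes $E$. This is a fragment with $C(\mathcal F_E)=E$. It is weakly convex, because above any of its definable sets it has the same definable sets as $\mathcal F$. A non-constant $n$-ary polymorphism $f$ of $\mathcal F_E$ belongs to $cl(E\cup\{x_1,\dots,x_n\})$. By (4), $O(f)$ must contain a projection. So $\mathcal F_E$ falls under case (d) and has the same orbits as $\mathcal F$. Applying Lemma A.5 to $\mathcal F_E$ completes the induction.

It follows that $\mathcal E$ is closed under intersection. If $\neg\in Pol$, then $\mathcal E\subseteq\{\emptyset,\{\mathbf 0,\mathbf 1\}\}$ and we are done. Otherwise it remains to exclude $|\mathcal E|=3$. Choose distinct non-constant $k,u,w$, and put $K=\{k\}$ and $R=\{k,w\}$. There are two possibilities.

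- $\mathcal E=\{\emptyset,\{c\},\{\mathbf 0,\mathbf 1\}\}$ for a constant $c$. Take $A=B=\{k,c\}$. The exit $\{k,\mathbf 0,\mathbf 1\}$ includes $B$.
- $\mathcal E=\{\emptyset,\{\mathbf 0\},\{\mathbf 1\}\}$. Take $A=B=\{k,u\}$. The exits $\{k,\mathbf 0\}$ and $\{k,\mathbf 1\}$ force $F=2^V$.

In both cases $B\subseteq F$ and $B\cup R$ is definable, contradicting Lemma A.1. [QED]

### A.5 Case (e)

Suppose first that $\mathcal F$ is affine and $\mathbf 0\in C$. Non-empty definable sets are then linear subspaces. A *form* is a sum of distinct atoms modulo 2, and is *even* or *odd* according to their number.

For a non-empty definable $S\subseteq 2^V$, let $S[e_1,\dots,e_m]$ be the set of valuations that satisfy $S$ and make the forms $e_i$ zero. The forms may use atoms outside $V$. Call $e$ *addable* to $S$ if $S[e]$ is definable. The zero form is addable, and addability is preserved by substitution for atoms outside $V$.

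**Lemma A.7** *Let $\mathcal F$ be affine and weakly convex, with $\mathbf 0\in C$, and let $S\subseteq2^V$ be non-empty and definable. Let $x,y\in V$, possibly equal, and let $v,w$ be distinct atoms outside $V$. Suppose that $x+v$, $y+w$ and their sum are addable to $S$. Then the sum of any addable form and any even form is addable to $S$.*

**Proof:**
Let $e$ be addable, and rename $v,w$ so that they do not occur in $e$. Put $f=x+v$ and $g=y+w$. We show that $e+f$ is addable.

This is clear if $e$ vanishes on $S$. Otherwise $e,f,g$ are linearly independent on $S$, viewed over all the atoms involved. Put
$$K=S[e,f,g],\qquad A=B=S[e,g],\qquad R=S[f,g].$$
These sets are definable, and $R$ covers $K$. The exits $S[e,f]$ and $S[e,f+g]$ span $S[e]$, so $B\subseteq F$. Also $cl(B\cup R)=S[g]$. The only subspace between $K$ and $S[g]$ that neither lies in $A$ nor includes $R$ is $S[e+f,g]$. By Lemma A.1 it is definable. Substituting $y$ for $w$ shows that $e+x+v$ is addable.

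A second application makes $e+v+v'$ addable, where $v'$ is another fresh atom. By substitution, $e+p+q$ is addable for any atoms $p,q$. Iteration gives the result. [QED]

**Lemma A.8** *Let $\mathcal F$ be affine. If $C\neq\emptyset$ and $\mathcal F$ is weakly convex, then it is literal or hereditarily affine. If $C=\emptyset$, then $\mathcal F$ is not convex.*

**Proof:**
For the first statement we may assume that $\mathbf 0\in C$ and that $\mathcal F$ is non-trivial. If $\mathbf 1\notin C$, then $x=0$ is definable: identify all atoms in a satisfiable formula that is false at $\mathbf 1$.

*Suppose that the equation $p=q$ is definable.* Apply Lemma A.7 to $S=2^{\{x\}}$ with $y=x$. All even forms are addable. If $\mathbf 1\notin C$, then $x$ is addable, and hence so are all odd forms. In either case every subspace including $C$ is definable, so $\mathcal F$ is hereditarily affine.

*Suppose that $p=q$ is not definable.* Then no proper definable set contains $\mathbf 1$. For if such a set omitted $u$, substituting $p$ for the atoms false in $u$ and $q$ for the others would define $p=q$. So $C=\{\mathbf 0\}$, and the set $Z$ given by $x=0$ is definable. Moreover, some odd form vanishes on each non-empty proper definable set. Call such a set *full* if every form is addable to it. Because of the vanishing odd form, it suffices for this that all even forms be addable.

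If every non-empty definable set is spanned by unit vectors, then $\mathcal F$ is literal. Otherwise take one that is not, and in it a vector $u$ of minimal support outside the span of its unit vectors. This support has at least two atoms. It strictly includes the support of no non-zero member $u'$ of the set, since otherwise $u'$ and $u+u'$ would both lie in that span. Substitute $x$ for the atoms outside the support, $v$ for one atom inside it and $w$ for the rest, and conjoin $x=0$. The result is $Z[v+w]$. The forms $x+v$ and $x+w$ are also addable to $Z$, so $Z$ is full by Lemma A.7.

We now show by induction on $|V|$ that every non-empty proper definable $S\subseteq2^V$ is full. This makes $\mathcal F$ hereditarily affine. For $|V|=1$ we have $S=Z$, so let $|V|\geq 2$. If $S$ is included in a proper definable set that does not depend on some atom of $V$, that set is full by induction. Then $S$ is full by intersection. Assume that there is no such set, so that in particular $S$ depends on all its atoms.

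Pick distinct $x,y\in V$ and fresh $v,w$. Some equation of $S$ involves $x$, so conjoining $S$ with its copy in which $v$ replaces $x$ defines $S[x+v]$. Likewise $S[y+w]$ is definable. Put
$$K=S[x+v,y+w],\qquad A=B=S[x+v],\qquad R=S[y+w].$$
Write $\epsilon_p$ for the unit vector of an atom $p$. Then $R=K+\langle\epsilon_v\rangle$ is an exit. Exchanging $x$ and $v$ shows that $K+\langle\epsilon_x\rangle$ is one too. So $F$ includes $K+\langle\epsilon_x,\epsilon_v\rangle$.

Substituting $x$ for $v$ and $y$ for $w$ in $F$ gives a definable subspace of $2^V$ that includes $S$ and contains $\epsilon_x$. It does not depend on $x$, so by our assumption it is $2^V$. Hence $\mathbf 1\in F$, so $F$ is the whole space and includes $B$. Now $cl(B\cup R)=K+\langle\epsilon_v,\epsilon_w\rangle$, which is $S$ with $v,w$ unconstrained. By Lemma A.1, the third intermediate subspace
$$K+\langle\epsilon_v+\epsilon_w\rangle=S[x+v+y+w]$$
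is definable. Lemma A.7 shows that $S$ is full.

For the second statement, let $C=\emptyset$. The set $Pol_1$ is then defined by $\neg a\wedge t$ or by $a\neq t$. Identifying $a$ with $t$ defines $\emptyset$. For non-constant $v$, conjoining this formula over all pairs with $v(a)=0$ and $v(t)=1$ defines the orbit $O(v)$, understood as in Section A.4. These orbits cover $K=\emptyset$.

Use the atoms $\{0,1\}^3$ and one more atom $z$. Extend the projections $x_1,x_2,x_3$ by making $z$ false, and put $u=x_1+x_2+x_3$ and $w=u+\epsilon_z$. Take $A=B=O(u)$ and $R=O(w)$. The set $F$ contains each $x_i$, so it includes $B$. The set $B\cup R$ is definable, being an orbit over $\{0,1\}^3$ with $z$ unconstrained. By Lemma A.1, $(K,A)$ is not convex. [QED]

### A.6 Completing the Classification

**Lemma A.9** *Literal, near-classical and hereditarily affine fragments are convex. The fragment of all linear systems is weakly convex.*

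**Proof:**
If $C\neq\emptyset$, we may assume that $K\neq\emptyset$. Indeed, $M=cl(C)$ is then the least non-empty definable set. The pair $(\emptyset,\emptyset)$ has the single exit $M$. For $A\neq\emptyset$, the pair $(\emptyset,A)$ has the same exits and outcomes as $(M,A)$.

In a literal fragment, an exit is obtained from $K$ by releasing one of the atoms fixed by $A$. Each definable $T\not\subseteq A$ between $K$ and $F$ releases a non-empty set of these atoms. So it is the closure of a union of exits.

In a near-classical fragment, let $E_0$ and $E_1$ be the least and greatest members of $\mathcal E$, and put $\Omega=N_V\cup E_1$. There is a partition of $\Omega\setminus E_0$ into blocks such that the definable sets including $E_0$ are $2^V$ and the unions of $E_0$ with sets of blocks. If $A=\Omega$, the only exit is $2^V$. Otherwise an exit adds to $K$ one block outside $A$, and $F=K\cup(\Omega\setminus A)$. So each relevant $T$ is a union of exits.

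In the affine cases, choose the origin in $K$, and let $T\not\subseteq A$ be definable with $K\subseteq T\subseteq F$. If $T=2^V$, then $T=F$ and there is nothing to prove. Otherwise each $K+\langle t\rangle$ with $t\in T\setminus A$ is definable, and hence is an exit. These exits span $T$, because a vector space is spanned by the complement of any proper subspace. [QED]

**Theorem 3 (Classification)** *A fragment is convex if and only if it is literal, near-classical or hereditarily affine. In any other fragment, kernel and infra contraction coincide and strictly extend partial meet contraction. They do so on a satisfiable belief set, except possibly when the fragment is affine with $C=\emptyset$.*

**Proof:**
Kernel and infra contraction coincide by Corollary 1, and the listed fragments are convex by Lemma A.9. Let $\mathcal F$ be any other fragment, and apply Lemma A.2. In cases (a) to (c), $\mathcal F$ is not weakly convex by Lemmas A.3 and A.4. In case (d) the same follows from Lemma A.6. In case (e), Lemma A.8 shows that $\mathcal F$ is not weakly convex if $C\neq\emptyset$, and not convex if $C=\emptyset$. [QED]

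**Proof of Corollary 2:**
Let each of the finitely many generators have at most $r$ atoms. Over $n$ atoms there are then $2^{O(n^r)}$ definable sets, whereas a near-classical fragment has doubly exponentially many.

Suppose that the fragment is hereditarily affine, and let $\varphi$ be one of its contingent formulas. For even $n>r$ and fresh atoms $v_i$, the formula $\varphi\wedge(v_1+\dots+v_n=0)$ is equivalent to a conjunction of instances of generators. Each instance omits some $v_i$, and so follows from $\varphi$ alone. This is a contradiction. By Theorem 3, only the literal fragments remain. [QED]

**Proof of Corollary 3:**
In a non-trivial hereditarily affine fragment, $\varphi\wedge(v\leftrightarrow w)$ is definable for a contingent $\varphi$ and fresh $v,w$. Substituting $\top$ or $\bot$ for $w$ would give satisfiable formulas false at $\mathbf 0$ and at $\mathbf 1$, respectively. This contradicts $C\neq\emptyset$.

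In a near-classical fragment, let $X\subseteq 2^V$ be non-empty. Extend its members by $a=0$ and $t=1$ for fresh atoms $a,t$. Add their complements in the symmetric case, and add the constants in some member of $\mathcal E$. The resulting set is definable, and substituting $\bot$ for $a$ and $\top$ for $t$ defines $X$. The empty set follows by intersection, so every Boolean function is expressible. Theorem 3 now gives the result. [QED]

## References

Alchourrón, C., Gärdenfors, P., & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 510–530.

Böhler, E., Creignou, N., Reith, S., & Vollmer, H. (2003). Playing with Boolean blocks, part I: Post's lattice with applications to complexity theory. *SIGACT News*, 34(4).

Booth, R., Meyer, T., Varzinczak, I., & Wassermann, R. (2011). On the link between partial meet, kernel, and infra contraction and its application to Horn logic. *Journal of Artificial Intelligence Research*, 42, 31–53. arXiv:1401.3902.

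Creignou, N., Ktari, R., & Papini, O. (2018). Belief update within propositional fragments. *Journal of Artificial Intelligence Research*, 61, 807–834.

Delgrande, J., & Wassermann, R. (2013). Horn clause contraction functions. *Journal of Artificial Intelligence Research*, 48, 475–511.

Falappa, M., Fermé, E., & Kern-Isberner, G. (2006). On the logic of theory change: Relations between incision and selection functions. In *Proceedings of ECAI*.

Fermé, E., Saez, K., & Sanz, P. (2003). Multiple kernel contraction. *Studia Logica*, 73.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27.

Hansson, S. O. (1991). Belief contraction without recovery. *Studia Logica*, 50.

Hansson, S. O. (1994). Kernel contraction. *Journal of Symbolic Logic*, 59.

Hansson, S. O., & Wassermann, R. (2002). Local change. *Studia Logica*, 70.

Lagerkvist, V. (2014). Weak bases of Boolean co-clones. *Information Processing Letters*, 114. arXiv:1310.3674.

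Post, E. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Ribeiro, J. S. (2024). Semantic constructions for belief base contraction: Partial meet vs smooth kernel. In *Proceedings of KR*.

Ribeiro, J. S., Nayak, A., & Wassermann, R. (2018). Towards belief contraction without compactness. In *Proceedings of KR*.

Ribeiro, M. M., Wassermann, R., Flouris, G., & Antoniou, G. (2013). Minimal change: Relevance and recovery revisited. *Artificial Intelligence*, 201, 59–80.

Schnoor, H., & Schnoor, I. (2008). Partial polymorphisms and constraint satisfaction problems. In *Complexity of Constraints*. Springer.

Schölzel, K. (2014). Dichotomy on intervals of strong partial Boolean clones. arXiv:1401.5665.

Zhuang, Z., & Pagnucco, M. (2011). Transitively relational partial meet Horn contraction. In *Proceedings of IJCAI*.

Zhuang, Z., Wang, Z., Wang, K., & Delgrande, J. (2019). A generalisation of AGM contraction and revision to fragments of first-order logic. *Journal of Artificial Intelligence Research*, 64, 147–179.
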